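\documentclass[a4paper,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The primal-dual algorithm for the transportation problem with randomly placed sources and sinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual algorithm is one of the oldest methods for the transportation problem. When the storages and the demands are unrestricted it can take exponential time. Its smoothed analysis rests on independent arc costs, an assumption which fails when the costs are distances between points.

We prove that randomness in the positions is enough. Let the cost be the Euclidean distance or its square in dimension $d\geq2$, and let the storages and demands be arbitrary positive numbers, chosen independently of the positions. Then the expected running time is polynomial if the points are independent and either have bounded densities on a cube of fixed dimension, or are Gaussian perturbations of points of the unit ball in any dimension. The dual variables may start at zero, or at the row and column minima used by Kaijser.

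We also exhibit two rectangles in the plane such that, for $N$ uniform points in each and the Euclidean distance, the expected number of changes of the dual variables has order exactly $N^2$. This holds for the assignment problem, and also for exponentially distributed storages with unit demands. An implementation which inspects every point after each change, as Kaijser's does, therefore needs cubic time on these instances instead of the conjectured quadratic time.

\vspace{.5cm}
{\bf Mathematics Subject Classification (2020)}: Primary 90C08; Secondary 68Q87, 68W40, 60D05.
\end{abstract}

\section{Introduction.}

Suppose that $N$ sources hold $a_1,\dots,a_N$ units of a commodity, that $M$ sinks ask for $b_1,\dots,b_M$ units, and that the two totals agree. Moving one unit from source $i$ to sink $j$ costs $c_{ij}$. The transportation problem asks for a non-negative matrix $f$, with row sums $a_i$ and column sums $b_j$, which minimizes $\sum c_{ij}f_{ij}$. We call the $a_i$ \emph{storages} and the $b_j$ \emph{demands}.

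In the geometric version the sources are points $x_i\in\R^d$, the sinks are points $y_j\in\R^d$, and $c_{ij}=\delta(x_i,y_j)$. We shall consider the two distance-functions
\begin{equation}\label{sq}
\delta(x,y)=|x-y|^2
\end{equation}
and
\begin{equation}\label{eu}
\delta(x,y)=|x-y|,
\end{equation}
where $|\cdot|$ is the Euclidean norm and $d\geq2$.

The primal-dual algorithm is due to Kuhn \cite{Kuh55} for the assignment problem, in which all $a_i$ and $b_j$ equal one, and to Ford and Fulkerson \cite{FF56} in general. It alternates between sending as much as possible along the admissible arcs and changing the dual variables. For integer data the number of changes is bounded in terms of the size of the numbers. Zadeh \cite{Zad73} showed that for general costs there is no polynomial bound in $N$ and $M$ alone.

Kaijser \cite{Kai98} used the algorithm to compare digital images and observed running times of about $N^2$. In \cite{Kai09} he proved exclusion theorems for (\ref{sq}) and (\ref{eu}) in the plane, designed to bring the work after one dual change down to about $N$. He discussed randomly placed points as well as grids, and he expected a total time of about $N^2$ for the Euclidean transportation and assignment problems. The other factor in the running time, the number of dual changes, was not estimated there. It is the subject of the present paper. (The planar problem itself can be solved in time $N^2(\log N)^{O(1)}$ by a scaling algorithm \cite{AFPVX17}, and there is a subquadratic divide-and-conquer algorithm for random planar assignment problems \cite{GRS23}. These results do not bound the number of iterations of the classical algorithm.)

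The closest earlier result is that of Brunsch, Cornelissen, Manthey, R\"oglin and R\"osner \cite{BCMRR15}. Within the smoothed analysis of Spielman and Teng \cite{ST04}, they proved that the successive shortest path form of the algorithm makes $O(mn\phi)$ augmentations on average, in a network with $n$ nodes and $m$ arcs whose costs are \emph{independent} and have densities at most $\phi$ on $[0,1]$. Their proof varies the cost of one arc while all the others are held fixed. This cannot be done in a geometric problem. There the $NM$ costs are functions of only $d(N+M)$ coordinates, and moving one point changes a whole row or column of the cost matrix.

Our main purpose is to show that the algorithm is nevertheless polynomial on average, whatever the storages and demands are. Call a dual change \emph{productive} if it is followed by a change of the flow. At least one dual change in $M$ is productive, and for non-degenerate storages and demands all are. Suppose that the points are independent, with densities at most $\phi$ on the unit cube of a fixed dimension. This is the model used in \cite{ERV14} for the travelling salesman problem. Theorem 1 says that, with probability at least $0.99$, the number of productive changes is
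\[
O\bigl(\phi^3N^2M^2\log^2(\phi NM)\bigr),
\]
and that its expectation is polynomial too. For Gaussian perturbations of size $\sigma$ the expectation is polynomial in $N$, $M$, $1/\sigma$ and the dimension. The theorem covers both distance-functions, and both the zero start and the start used in \cite{Kai09}. The storages and demands must not depend on the positions.

From \cite{BCMRR15} we take the idea of charging a step to an arc which was empty before it. We then slide one source along a ray and compare two different runs of the algorithm. The comparison is an exchange argument, of the kind behind Shapley's substitution theorem \cite{Sha62}. Exclusion inequalities like those of \cite{Kai09} show that the movement favours the empty arc over its competitors, at a rate we can estimate.

Our second purpose is to test the expectation of quadratic time. Theorem 2 bounds the expected number of productive changes by $(N+M)(N+1)$ when the storages are independent exponential variables. Theorem 3 gives a matching lower bound for the Euclidean distance and uniform points in two fixed thin rectangles, and it applies to the assignment problem as well. On these instances there are of order $N^2$ dual changes, so that linear work per change gives cubic time.

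The paper is arranged as follows. Sections 2 and 3 fix the terminology and describe the algorithm, and Section 4 collects some elementary facts about it. Section 5 contains the comparison of two runs, and Section 6 two lemmas about measures. The distance-functions (\ref{sq}) and (\ref{eu}) are treated in Sections 7 and 8, and Theorem 1 is deduced in Section 9. Sections 10 and 11 contain Theorems 2 and 3. We sum up in Section 12.

\section{Plans and dual variables.}

We assume that $N,M\geq2$ and that all $a_i$ and $b_j$ are positive. For the sake of Section 10 we allow the two totals to differ. Sources and sinks are called \emph{nodes}, and a pair $(i,j)$ of a source and a sink is an \emph{arc}.

A \emph{plan} is a non-negative matrix $f$ whose row sums are at most $a_i$ and whose column sums are at most $b_j$. Its \emph{mass} is $|f|=\sum f_{ij}$, and it \emph{uses} the arcs with $f_{ij}>0$. A node is \emph{full} if its row or column sum attains the bound, and \emph{deficient} otherwise. For two matrices we write $\ip{c}{f}=\sum c_{ij}f_{ij}$.

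To dual variables $\alpha_i,\beta_j$ belong the \emph{reduced costs}
\[
r_{ij}=c_{ij}-\alpha_i-\beta_j .
\]
The dual variables are \emph{feasible} if all $r_{ij}\geq0$, and an arc is \emph{admissible} if $r_{ij}=0$.

For a set $I$ of sources we put $a(I)=\sum_{i\in I}a_i$, and we define $b(J)$ likewise. The storages and demands are \emph{non-degenerate} if $a(I)\neq b(J)$ for all non-empty proper subsets $I$ and $J$.

\section{The algorithm and its two starts.}

The algorithm begins with $f=0$ and with feasible dual variables $\alpha^0,\beta^0$. We allow the \emph{zero start}, in which all of them vanish, and the \emph{minimum start} of \cite[Proposition 5]{Kai09},
\[
\alpha^0_i=\min_j c_{ij},\qquad \beta^0_j=\min_i\,(c_{ij}-\alpha^0_i).
\]

A \emph{residual path} is a simple path which goes from sources to sinks along admissible arcs (\emph{forward} arcs) and from sinks to sources along used arcs (\emph{backward} arcs). The following two steps are repeated.

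\emph{Flow changes.} As long as there is a residual path from a deficient source to a deficient sink, take one with the fewest arcs and send as much as possible along it. By \cite{EK72} this ends after polynomially many augmentations. Stop if all sources or all sinks are full.

\emph{Dual change.} Label the nodes which can be reached from a deficient source by a residual path. Let $\Theta>0$ be the least reduced cost of an arc from a labeled source to an unlabeled sink. Add $\Theta$ to $\alpha_i$ at the labeled sources and subtract it from $\beta_j$ at the labeled sinks.

When the totals agree, the last plan solves the transportation problem. Ties are broken by the order of the indices, so that all quantities below are Borel functions of the data.

We let $D$ be the number of dual changes, and $T$ the number of \emph{productive} ones, those which are directly followed by an augmentation. Given the cost matrix, the number of arithmetic operations is at most $D+1$ times a polynomial in $N$ and $M$. By $\lambda$ we denote the sum of the numbers $\Theta$ used so far, and we put
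\[
\bar c_{ij}=c_{ij}-\alpha^0_i-\beta^0_j,\qquad
u_i=\alpha_i^0+\lambda-\alpha_i,\qquad v_j=\beta^0_j-\beta_j .
\]
Thus
\begin{equation}\label{id}
\bar c_{ij}-\lambda=r_{ij}-u_i-v_j .
\end{equation}

\section{Some elementary facts about the dual changes.}

The first two propositions are standard. We prove them in the form in which they will be needed.

\begin{prop}\label{inv}
At every moment of the algorithm the following holds.
\newline (a) The dual variables are feasible, and all used arcs are admissible.
\newline (b) We have $\alpha_i\geq\alpha^0_i$. The numbers $u_i$ and $v_j$ are non-negative, and they vanish at deficient nodes.
\newline (c) We have $\lambda\leq\max c_{ij}$.
\newline (d) The current plan minimizes $\ip{\bar c}{f}-\lambda|f|$ among all plans.
\end{prop}
{\bf Proof.} A dual change lowers the reduced cost by $\Theta$ on the arcs from labeled sources to unlabeled sinks. It raises it on the arcs from unlabeled sources to labeled sinks, which are unused, and it affects no other arcs. This gives (a). Full nodes stay full. Hence a deficient source has been labeled at every dual change so far, and a deficient sink at none, which gives (b). Directly after a dual change there are a deficient source and a deficient sink, and (\ref{id}) for this pair gives $\lambda\leq\bar c_{ij}\leq c_{ij}$. Finally, by (\ref{id}) the expression in (d) is at least $-\sum u_ia_i-\sum v_jb_j$ for every plan, with equality for the current one. QED.

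\begin{prop}\label{count}
We have $T\leq2^{N+M}$ and $T\leq D\leq MT$. If the storages and demands are non-degenerate, then $D=T$. For the assignment problem, $D\leq N^2$.
\end{prop}
{\bf Proof.} At a dual change let $U$ be the set of unlabeled sources and $L$ the set of labeled sinks. These nodes are full, and every used arc has exactly one end among them. Hence
\begin{equation}\label{cut}
|f|=a(U)+b(L).
\end{equation}
Different productive changes occur at different masses. So $T\leq2^{N+M}$, and $T\leq N$ for the assignment problem.

After an unproductive change the plan is the same, all labeled nodes are labeled again, and at least one more sink is labeled. Since some sink remains unlabeled, $D\leq MT$. By (\ref{cut}), the sets $I$ and $J$ of newly labeled sources and sinks satisfy $a(I)=b(J)>0$. They contain no deficient node and are therefore proper subsets. This is impossible in the non-degenerate case. QED.

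\medskip
Consider a productive dual change. Let $f$ be the plan at that time and $g$ the plan after the next augmentation. The augmenting path begins at a labeled node and ends at an unlabeled one. It cannot leave the labeled set by a backward arc, so it first leaves it by a forward arc $(i,j)$. We call this the \emph{entering arc} of the change. It was not admissible before the change, and hence
\[
f_{ij}=0<g_{ij}.
\]
We call the change \emph{inner} if both $i$ and $j$ are full in $f$. By the values $\alpha,\beta,\lambda,r,u,v$ \emph{of a change} we always mean the values directly after it.

\begin{prop}\label{inner}
At most $NM$ productive changes are not inner.
\end{prop}
{\bf Proof.} Suppose that $(i,j)$ is the entering arc of two changes. Between them it has ceased to be admissible, which requires a dual change with $i$ unlabeled and $j$ labeled. From then on both nodes are full, so the later of the two changes is inner. QED.

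\section{Comparing two positions of one source.}

Fix an arc $(i,j)$, the storages, the demands, and all points except $x_i$. For a sink $k\neq j$ define
\[
G_k(x)=\delta(x,y_k)-\delta(x,y_j),\qquad
G_k^-=\min\bigl\{0,\ \min_{s\neq i}G_k(x_s)\bigr\}.
\]
The number $G_k(x)$ is the advantage of sink $j$ over sink $k$ for a source placed at $x$. In the plane its level curves are lines for (\ref{sq}) and branches of hyperbolas for (\ref{eu}).

\begin{lem}\label{comp}
Run the algorithm once with $x_i=x$ and once with $x_i=x'$, using the same kind of start. In each run consider an inner change with entering arc $(i,j)$, and mark the quantities of the second by primes. Then there is a sink $k\neq j$ such that
\newline (a) $G_k(x')-G_k(x)\leq|\lambda-\lambda'|$,
\newline (b) $G_k(x')\leq G_k(x_s)$ for every source $s$ with $f'_{sj}>0$,
\newline (c) $G_k(x)\geq G_k^--|\lambda-\lambda'|$.
\end{lem}
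{\bf Remark.} A source $s\neq i$ as in (b) exists, since $j$ is full and $f'_{ij}=0$. Part (b) is the exclusion inequality which underlies Propositions 1 and 3 and Theorem 4 of \cite{Kai09}. The point of the lemma is that (a) and (c), which relate two different runs, hold for the same $k$.

\medskip\noindent
{\bf Proof.} We first remove the dependence of the start on $x_i$. For $s\neq i$ the number $\alpha^0_s$ is the same in both runs. Put $\hat\beta_l=0$ for the zero start, and
\[
\hat\beta_l=\min_{s\neq i}\,(c_{sl}-\alpha_s^0)
\]
for the minimum start. These numbers are also the same in both runs, and $\hat v_l=\hat\beta_l-\beta_l\geq v_l\geq0$.

We claim that $\hat v_l=0$ if $l$ is deficient. For the zero start this is Proposition \ref{inv}. For the minimum start we use that $i$ was labeled at the change, so that $\alpha_i>\alpha_i^0$. Then
\[
c_{il}-\alpha^0_i>c_{il}-\alpha_i\geq\beta_l=\beta^0_l .
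\]
The minimum which defines $\beta^0_l$ is thus not attained at $i$, and $\hat\beta_l=\beta^0_l=\beta_l$. The same holds in the second run.

Now compare the plan $g$ of the first run with the plan $f'$ of the second. Direct an arc towards its sink if $g>f'$ on it, and towards its source if $g<f'$. We have $g_{ij}>0=f'_{ij}$. By flow decomposition \cite[Section 3.5]{AMO93}, the arc $(i,j)$ lies on a simple directed cycle, or on a simple directed path from a node where $g-f'$ has positive net outflow to a node where it has negative net outflow. Let $z$ be the matrix which is $+1$ on the arcs of this cycle or path directed towards sinks, $-1$ on its other arcs, and $0$ elsewhere.

The row sums $z_s$ and the column sums $z^l$ vanish except at the ends of the path. A node whose sum is $+1$ is deficient in $f'$, and a node whose sum is $-1$ is deficient in $g$. Moreover $|\sum_sz_s|\leq1$. The source $i$ is full in both plans, so $z_i=0$. Row $i$ therefore has exactly one further non-zero entry, $z_{ik}=-1$, and $f'_{ik}>0$. This defines $k$.

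The two cost matrices differ only in row $i$. Hence
\begin{align*}
G_k(x)-G_k(x')=\ip{c'-c}{z}
={}&\ip{r'}{z}-\ip{r}{z}+(\lambda'-\lambda)\sum_sz_s\\
&+\sum_{s\neq i}(u_s-u'_s)z_s+\sum_l(\hat v_l-\hat v'_l)z^l .
\end{align*}
Where $z=1$ we have $g>0$ and $r=0$, so $\ip{r}{z}\leq0$. Where $z=-1$ we have $f'>0$ and $r'=0$, so $\ip{r'}{z}$ is the sum of $r'$ over the arcs with $z=1$. Every term of the last two sums is non-negative, because $u$ and $\hat v$ vanish at deficient nodes.

Either $k$ is the first node of the path, and then the last sum contains the term $\hat v'_k$, or $z_{sk}=1$ for some $s\neq i$. Consequently
\begin{equation}\label{R}
G_k(x')-G_k(x)+R\leq|\lambda-\lambda'|,
\end{equation}
where $R=\hat v'_k$ or $R=r'_{sk}$ with $s\neq i$. Since $R\geq0$, this proves (a).

Both $(i,j)$ and $(i,k)$ are admissible in the second run. So $\beta'_k-\beta'_j=G_k(x')$, and for every $s\neq i$
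\begin{equation}\label{ex}
r'_{sk}-r'_{sj}=G_k(x_s)-G_k(x').
\end{equation}
If $f'_{sj}>0$, the left side is non-negative, which proves (b).

By (\ref{R}), part (c) follows once we know that $R\geq G_k^--G_k(x')$. For $R=r'_{sk}$ this follows from (\ref{ex}). Suppose that $R=\hat v'_k$. With the zero start,
\[
R=-\beta'_j-G_k(x')\geq-G_k(x').
\]
With the minimum start there is an $s\neq i$ such that $R=c_{sk}-\alpha^0_s-\beta'_k\geq r'_{sk}$, and (\ref{ex}) applies again. QED.

\section{Two auxiliary lemmas.}

The first lemma is Banach's indicatrix argument for a Lipschitz function.

\begin{lem}\label{ind}
Let $S\subset\R\times[0,\Lambda]$ and $\mu,\varepsilon_0>0$. Suppose that
\[
\mu|t-t'|\leq|\lambda-\lambda'|
\]
for all $(t,\lambda),(t',\lambda')\in S$ with $|\lambda-\lambda'|\leq\varepsilon_0$. Let $n(t)\geq0$ be measurable and at most the number of $\lambda$ with $(t,\lambda)\in S$. Then $\int n(t)\,dt\leq\Lambda/\mu$.
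\end{lem}
{\bf Proof.} Divide $[0,\Lambda]$ into $q\geq\Lambda/\varepsilon_0$ equal parts. The values of $t$ which occur together with one part lie in an interval of length $\Lambda/(q\mu)$. Let $n_q$ be the sum of the indicator functions of these $q$ intervals. Then $\int n_q\leq\Lambda/\mu$ and $n\leq\liminf n_q$, and Fatou's lemma applies. QED.

\medskip
Next we isolate what we need to know about the distributions. Let $B\subset\R^d$ be a compact convex set of diameter $\Delta\geq1$, and let $K\geq1$. We call a probability density $p$ on $\R^d$ \emph{$K$-spread on $B$} if the following holds for all $h>0$.
\begin{itemize}
\item[(S1)] Every slab of width $2h$ has probability at most $Kh$.
\item[(S2)] Every ball of radius $h$ has probability at most $Kh^2$.
\item[(S3)] There is a Borel function $\nu_z(w)\geq0$ of $z\in B$ and of the unit vector $w$, not depending on $h$, such that $t^{d-1}p(z+tw)\leq\nu_z(w)$ whenever $t>0$ and $z+tw\in B$, and such that
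\[
\int_{|\ip{w}{e}|\leq h}\nu_z(w)\,dw\leq Kh
\]
for every unit vector $e$.
\end{itemize}
Here $dw$ is surface measure on the unit sphere. Taking $h=1$ we see that $\int\nu_z(w)\,dw\leq K$. In polar coordinates about $z$, (S3) gives
\begin{equation}\label{polar}
\int_B n(x)p(x)\,dx\leq\int\Bigl(\int_{t>0,\ z+tw\in B}n(z+tw)\,dt\Bigr)\nu_z(w)\,dw
\end{equation}
for every measurable $n\geq0$.

\begin{lem}\label{spread}
(a) A density on $B=[0,1]^d$ which is bounded by $\phi$ is $C_d\phi$-spread on $B$, where $C_d$ depends only on $d$.
\newline (b) Let $B$ be a ball about the origin of diameter $\Delta\geq2$. A Gaussian density with mean in the unit ball and covariance $\sigma^2I$, where $0<\sigma\leq1$, is $15\Delta^2\sigma^{-3}$-spread on $B$.
\end{lem}
{\bf Proof.} In (a) we take $\nu_z=\phi\,d^{(d-1)/2}$. All three conditions are then volume estimates, and (S2) uses $d\geq2$.

In (b), projection to a line and to a plane gives (S1) and (S2) with the constants $1/\sigma$ and $1/\sigma^2$. A point of $B$ is within $\Delta$ of the mean. Moving it a distance at most $\sigma^2/\Delta$ therefore lowers the density by a factor of at most $\exp(2)<7.5$. So we may take
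\[
\nu_z(w)=\frac{7.5\,\Delta}{\sigma^2}\int_0^{2\Delta}t^{d-1}p(z+tw)\,dt .
\]
The integral in (S3) is then at most $7.5\Delta/\sigma^2$ times the probability of the slab $|\ip{x-z}{e}|\leq2\Delta h$, and this probability is at most $2\Delta h/\sigma$. QED.

\medskip
We shall also use two consequences of integration by parts. Let $X\geq0$ be a function on a measure space such that $\{X\leq h\}$ has measure at most $Kh^\kappa$ for all $h>0$, where $\kappa$ is $1$ or $2$. Then, for $0<\tau\leq\Delta$,
\begin{equation}\label{log}
\int_{\tau\leq X\leq\Delta}X^{-\kappa}\leq K\bigl(1+\kappa\log(\Delta/\tau)\bigr).
\end{equation}
If $\kappa=1$, then also
\begin{equation}\label{max}
\int\max(X,h)^{-2}\leq2K/h .
\end{equation}

In the next two sections the storages and demands are fixed, the $N+M$ points are independent, and each has a density which is $K$-spread on $B$. We let $\mathcal B$ be the event that all points lie in $B$. We fix $0<\tau\leq1/2$, and $C$ denotes absolute constants.

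\section{Counting entering arcs when the distance-function is the square of the Euclidean distance.}

Here we move the source of the entering arc towards a source which already supplies the same sink.

\begin{prop}\label{psq}
Let the distance-function be (\ref{sq}). For either start there is an event $\mathcal A\subset\mathcal B$ such that
\[
\Prob(\mathcal B\setminus\mathcal A)\leq KN^2M^2\tau,\qquad
\E[T\,1_{\mathcal A}]\leq CK^2\Delta^2N^2M^2\log(\Delta/\tau).
\]
\end{prop}
{\bf Proof.} For a unit vector $w$ put
\[
\mu_j(w)=\min_{k\neq j}|\ip{w}{y_k-y_j}| .
\]
Let $\mathcal A$ be the part of $\mathcal B$ on which $\mu_j(w)\geq\tau$ for all $j$ and all directions $w$ from one source to another. The first estimate follows from (S1), applied to $y_k$.

Let $T_{ijs}$ be the number of inner changes with entering arc $(i,j)$ and with $f_{sj}>0$. By Proposition \ref{inner},
\[
T\leq NM+\sum_{i,j}\sum_{s\neq i}T_{ijs}.
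\]
Fix $i,j,s$, and fix all points except $x_i$ at positions in $B$. Consider two positions $x=x_s+tw$ and $x'=x_s+t'w$ in $B$ with $0<t'<t$, and for each of them a change counted by $T_{ijs}$. Let $k$ be given by Lemma \ref{comp}. The function $G_k$ is affine, with gradient $-2(y_k-y_j)$. Part (b) of the lemma therefore says that $\ip{w}{y_k-y_j}\geq0$, and then part (a) gives
\[
|\lambda-\lambda'|\geq2(t-t')\ip{w}{y_k-y_j}\geq(t-t')\mu_j(w).
\]
Different changes of one run have different values of $\lambda$, all in $[0,\Delta^2]$. By Lemma \ref{ind}, the integral of $T_{ijs}$ over the part of the ray in $B$ is at most $\Delta^2/\mu_j(w)$.

Only the rays with $\mu_j(w)\geq\tau$ contribute on $\mathcal A$. So, by (\ref{polar}), the conditional expectation of $T_{ijs}1_{\mathcal A}$ is at most
\[
\Delta^2\sum_{k\neq j}\int\frac{1\{\tau\leq|\ip{w}{y_k-y_j}|\leq\Delta\}}{|\ip{w}{y_k-y_j}|}\,\nu_{x_s}(w)\,dw,
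\]
where $\nu$ belongs to the density of $x_i$. In the $k$th term we integrate first over $y_k$, using (S1) and (\ref{log}), and then over $w$. This gives
\[
\E[T_{ijs}1_{\mathcal A}]\leq CK^2\Delta^2M\log(\Delta/\tau).
\]
It remains to sum over $i$, $j$ and $s$. QED.

\section{Counting entering arcs for the Euclidean distance.}

For the Euclidean distance we move the source straight towards the sink. By the triangle inequality this never decreases any $G_k$. The rate of increase, however, vanishes to second order when the source is in line with $y_j$ and $y_k$, and in the plane its reciprocal is not integrable. Parts (b) and (c) of Lemma \ref{comp} overcome this. They confine the source between two hyperbolas determined by the other points, so that a small rate requires two sources near the same line.

\begin{prop}\label{peu}
Let the distance-function be (\ref{eu}). For either start there is an event $\mathcal A\subset\mathcal B$ such that
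\[
\Prob(\mathcal B\setminus\mathcal A)\leq2KNM^2\tau,\qquad
\E[T\,1_{\mathcal A}]\leq CK^3\Delta^5N^2M^2\log^2(\Delta/\tau).
\]
\end{prop}
{\bf Proof.} Let $\mathcal A$ be the part of $\mathcal B$ on which any two sinks are at least $\tau$ apart, and every source is at distance at least $\tau$ from every line through two sinks. The first estimate follows from (S2) and (S1), since a line lies in a hyperplane.

Let $T_{ij}$ be the number of inner changes with entering arc $(i,j)$. Fix all points except $x_i$, at positions compatible with $\mathcal A$. For $k\neq j$ let $\rho_k=|y_k-y_j|$, let $h_k(x)$ be the distance from $x$ to the line through $y_j$ and $y_k$, and put
\[
H_k=\min_{s\neq i}h_k(x_s).
\]
For a unit vector $w$ let $\theta_k(w)\in[0,\pi]$ be the angle between $w$ and $y_k-y_j$.

Let $x=y_j+tw\in B$, and let $\gamma$ be the angle at $x$ of the triangle $x,y_j,y_k$. Write $t_k=|x-y_k|$. Then
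\[
-\frac{d}{dt}G_k(y_j+tw)=1-\cos\gamma\geq\tfrac12\sin^2\gamma .
\]
The law of sines gives $\sin\gamma=\rho_k\sin\theta_k(w)/t_k$, so
\begin{equation}\label{rate1}
1-\cos\gamma\geq\frac{\rho_k^2\sin^2\theta_k(w)}{2\Delta^2}.
\end{equation}
The law of cosines gives
\begin{equation}\label{cos}
\rho_k^2-G_k(x)^2=2tt_k(1-\cos\gamma).
\end{equation}
Since $tt_k\sin\gamma=\rho_kh_k(x)$, it follows that
\begin{equation}\label{area}
\rho_k^2-G_k(x)^2\geq\rho_k^2h_k(x)^2/\Delta^2\qquad\mbox{for all }x\in B.
\end{equation}

Now consider two positions $x=y_j+tw$ and $x'=y_j+t'w$ in $B$ with $0<t'<t$, and for each of them a change counted by $T_{ij}$. Let $k$ be given by Lemma \ref{comp}. The function $G_k$ is monotone on the segment from $x$ to $x'$. By parts (b) and (c) of the lemma, its values there lie in the interval
\[
\bigl[G_k^--|\lambda-\lambda'|,\ G_k^+\bigr],\qquad\mbox{where } G_k^+=\max_{s\neq i}G_k(x_s).
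\]
Each of $G_k^-$ and $G_k^+$ is either $0$ or of the form $G_k(x_s)$ with $s\neq i$. By (\ref{area}) and $H_k\leq\Delta$, the concave function $G\mapsto\rho_k^2-G^2$ is thus at least $\rho_k^2H_k^2/\Delta^2$ on $[G_k^-,G_k^+]$. Hence there is an $\varepsilon_0>0$, depending only on the fixed points, such that $|\lambda-\lambda'|\leq\varepsilon_0$ implies
\[
\rho_k^2-G_k^2\geq\rho_k^2H_k^2/(2\Delta^2)
\]
on the whole segment. By (\ref{cos}) we then have $1-\cos\gamma\geq\rho_k^2H_k^2/(4\Delta^4)$ there.

Combining this with (\ref{rate1}) and part (a) of the lemma, we find that $|\lambda-\lambda'|\geq(t-t')\mu(w)$ whenever $|\lambda-\lambda'|\leq\varepsilon_0$, where
\[
\mu(w)=\frac1{4\Delta^4}\min_{k\neq j}\ \rho_k^2\max\{\sin\theta_k(w),H_k\}^2 .
\]
All values of $\lambda$ lie in $[0,\Delta]$. By Lemma \ref{ind} and (\ref{polar}), the conditional expectation of $T_{ij}1_{\mathcal A}$ is at most
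\[
4\Delta^5\sum_{k\neq j}\sum_{s\neq i}\frac1{\rho_k^2}\int\frac{\nu_{y_j}(w)\,dw}{\max\{\sin\theta_k(w),h_k(x_s)\}^2}.
\]

If $e$ is a unit vector orthogonal to $y_k-y_j$, then $\sin\theta_k(w)\geq|\ip{w}{e}|$. By (S3) and (\ref{max}), the integral is therefore at most $2K/h_k(x_s)$. Both $h_k(x_s)$ and $\rho_k$ lie in $[\tau,\Delta]$. We integrate over $x_s$, using (S1) and (\ref{log}), and then over $y_k$, using (S2) and (\ref{log}). The result is
\[
\E[T_{ij}1_{\mathcal A}]\leq CK^3\Delta^5NM\log^2(\Delta/\tau).
\]
Summation over $i$ and $j$ and Proposition \ref{inner} finish the proof. QED.

\section{Random positions and arbitrary storages and demands.}

\begin{thm}\label{main}
Let $d\geq2$, let the distance-function be (\ref{sq}) or (\ref{eu}), and use the zero start or the minimum start. Fix any positive real storages and demands, and let the $N+M$ points be independent.
\newline
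(a) Suppose that each point has a density on $[0,1]^d$ which is bounded by $\phi$. The densities may differ. Then for $0<\eta<1$, with probability at least $1-\eta$,
\[
T\leq C_d\,\eta^{-1}\phi^3N^2M^2\log^2(\phi NM/\eta).
\]
Moreover,
\[
\E\,T\leq C_d\,\phi^3N^2M^2(N+M+\log\phi)^2 .
\]
Here $C_d$ depends only on $d$.
\newline
(b) Suppose that each point is Gaussian, with its own mean in the unit ball and with covariance $\sigma^2I$, where $0<\sigma\leq1$. Then $\E\,T$ is bounded by a fixed polynomial in $N$, $M$, $d$ and $1/\sigma$.
\newline
In both cases the expected number of arithmetic operations is also polynomial in the same parameters.
\end{thm}
{\bf Proof.} By Propositions \ref{psq} and \ref{peu}, for both distance-functions there is an event $\mathcal A$ with
\begin{gather*}
\Prob(\mathcal A^c)\leq\Prob(\mathcal B^c)+2KN^2M^2\tau,\\
\E[T\,1_{\mathcal A}]\leq CK^3\Delta^5N^2M^2\log^2(\Delta/\tau).
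\end{gather*}

In (a) let $B$ be the cube. Then $\Prob(\mathcal B^c)=0$, and $K=C_d\phi$ by Lemma \ref{spread}. The choice $\tau=\eta/(4KN^2M^2)$ and Markov's inequality give the first assertion. For the second we choose
\begin{equation}\label{tau}
\tau=2^{-N-M}/(2KN^2M^2).
\end{equation}
Since $T\leq2^{N+M}$, the complement of $\mathcal A$ then contributes at most $1$ to the expectation.

In (b) let $B$ be the ball about the origin of radius $1+\sqrt d+2\sqrt{N+M}$. A standard Gaussian vector in $\R^d$ has norm greater than $\sqrt d+h$ with probability at most $\exp(-h^2/2)$. Hence
\[
\Prob(\mathcal B^c)\leq(N+M)\exp(-2(N+M))\leq2^{-N-M}.
\]
Take $K=15\Delta^2\sigma^{-3}$ and $\tau$ as in (\ref{tau}). The complement of $\mathcal A$ contributes at most $2$, and $K$, $\Delta$ and $\log(\Delta/\tau)$ are polynomially bounded.

The last statement follows from $D\leq MT$. QED.

\medskip
The theorem has a consequence which does not mention the algorithm. Let $W(m)$ be the least cost of a plan of mass $m$. This convex piecewise linear function describes all the partial transportation problems at once, and its number of pieces governs the running time of the exact method in \cite{PRTZ23}.

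\begin{corr}
Under the assumptions of Theorem \ref{main}, the expected number of linear pieces of $W$ is polynomial, uniformly in the storages and demands.
\end{corr}
{\bf Proof.} Use the zero start. By Proposition \ref{inv}(d), $W$ has slope $\lambda$ on the interval of masses traversed between two dual changes. So it has at most $T+1$ pieces. QED.

\section{Random storages and arbitrary positions.}

If the randomness is in the storages, there is a much smaller bound, and no geometry is needed. The totals will now differ, and the algorithm stops when one side is exhausted.

\begin{thm}\label{stor}
Fix any non-negative cost matrix and any demands, and use either start. If the storages are independent exponential variables of mean one, then $D=T$ almost surely and
\[
\E\,T\leq(N+M)(N+1).
\]
\end{thm}
{\bf Proof.} The data are almost surely non-degenerate, so $D=T$. Let $V(m)$ be the least value of $\ip{\bar c}{f}$ over the plans of mass $m$. By Proposition \ref{inv}(d), $T$ is at most the number of linear pieces of $V$. The matrix $\bar c$ does not depend on the storages. The function $V$ depends continuously on $\bar c$, and a limit of convex functions with at most $n$ linear pieces has at most $n$ pieces. By Fatou's lemma it is thus enough to bound the expected number of pieces when the entries of $\bar c$ are positive and linearly independent over the rationals.

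Join an extra node to all sources, and all sinks to another extra node, by arcs of cost zero with capacities $a_i$ and $b_j$. The difference of two plans of equal mass is then a circulation. It decomposes into simple cycles which agree with it in sign, and no such cycle has cost zero. Hence the optimal plan $f(a,m)$ of mass $m$ is unique. Its used arcs form a forest, so there are at most $N+M-1$ of them.

We claim that $f_{ij}(a,m)$ is non-decreasing in $a_i$. Let $f$ and $f'$ be the optimal plans before and after an increase of $a_i$, and decompose $f'-f$. If a cycle did not increase the flow on the extra arc into $i$, a small multiple of it could be both added to $f$ and subtracted from $f'$. Its cost would then be zero. So every cycle enters $i$ by the extra arc and leaves it by increasing some $f_{il}$. This proves the claim.

Run the algorithm on the cost matrix $\bar c$ with the zero start. It passes through the plans $f(a,m)$, and $V$ has at most as many pieces as there are augmentations. At most $N+M$ augmentations end because a node becomes full. Each of the others empties a backward arc. Let $Z_{ij}$ be the number of times that $(i,j)$ is emptied.

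Let $m$ be a mass strictly inside an augmentation in which $(i,j)$ is a backward arc. All arcs of the path are then used, and its first source is deficient. For small $|t|$, increase $a_i$ by $t$ and take back $t$ units along the part of the path which ends at $i$. The new plan has mass $m$. It satisfies the same optimality conditions with the same dual variables, and $f_{ij}$ has increased by $t$. Thus $\partial f_{ij}/\partial a_i=1$ at $(a,m)$.

Let $\mathcal F(m,\varepsilon)$ be the event that $f(a,m)$ exists, $0<f_{ij}(a,m)<\varepsilon$ and $\partial f_{ij}/\partial a_i=1$. For small $\varepsilon$ it occurs during the last $\varepsilon$ units of mass before each emptying of $(i,j)$. Therefore
\[
Z_{ij}\leq\liminf_{\varepsilon\to0}\frac1\varepsilon\int_0^\infty1_{\mathcal F(m,\varepsilon)}\,dm .
\]
Fix $m$ and the other storages. By the claim, the values of $a_i$ for which $f(a,m)$ exists and uses $(i,j)$ form a half-line, if there are any. Let $t_0$ be its left end. The values for which $\mathcal F(m,\varepsilon)$ occurs lie in this half-line and, by monotonicity, have Lebesgue measure at most $\varepsilon$. Their probability is at most $\varepsilon\exp(-t_0)$, which is $\varepsilon$ times the probability of the half-line. By Fatou's lemma,
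\[
\E\,Z_{ij}\leq\int_0^\infty\Prob\bigl(f(a,m)\mbox{ exists and uses }(i,j)\bigr)\,dm .
\]
The sum of the right side over all arcs is at most $(N+M-1)\,\E\sum a_i=(N+M-1)N$. Adding $N+M$ proves the theorem. QED.

\section{A quadratic lower bound in the plane.}

For $\varepsilon>0$ consider the rectangles
\[
X=[-1-\varepsilon,-1]\times[0,1],\qquad Y=[1,1+\varepsilon]\times[2,3].
\]

\begin{thm}\label{low}
There are positive constants $\varepsilon$, $c_0$ and $N_0$ with the following property. Let $N=M\geq N_0$, and fix storages and demands such that
\[
\Bigl|\sum a_i-N\Bigr|\leq N^{2/3},\quad\Bigl|\sum b_j-N\Bigr|\leq N^{2/3},\quad
\sum a_i^2\leq3N,\quad\sum b_j^2\leq3N .
\]
Let the sources be uniform in $X$ and the sinks uniform in $Y$, all independent, and let the distance-function be (\ref{eu}). Then, for either start, $\E\,D\geq c_0N^2$.
\end{thm}
{\bf Remark.} As the mass grows, the arcs of a typical source turn through a fixed angle. We shall show that they do so mostly in steps of order $1/N$. The source then uses of order $N$ different arcs, and almost every new arc costs a dual change.

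\medskip\noindent
{\bf Proof.} Divide all storages and demands by $N$, which does not affect $D$. Put $\omega=\sqrt\varepsilon$. The constants $C$, and those in $O(\cdot)$, are absolute. We choose first $\varepsilon$ small and then $N$ large.

Write the second coordinate of source $i$ as $1-\xi_i$, and that of sink $j$ as $2+\zeta_j$. Let $\mathcal A$ be the event that for every interval $J\subset[0,1]$ both the total storage with $\xi_i\in J$ and the total demand with $\zeta_j\in J$ differ from the length of $J$ by at most $\varepsilon$. Chebyshev's inequality on a finite grid of intervals gives $\Prob(\mathcal A)\to1$, uniformly in the storages and demands.

Performing each augmentation gradually, we obtain plans $f^m$ of mass $m$ which depend continuously on $m\in[0,0.9]$. Proposition \ref{inv} holds for each of them, with the dual variables of that time. In Steps 1, 2 and 4 we assume $\mathcal A$.

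\medskip\noindent
\emph{Step 1. The full nodes.} Let $H(z)=\sqrt{4+(1+z)^2}$. Then $c_{ij}=H(\xi_i+\zeta_j)+O(\varepsilon)$, and both $H'$ and $H''$ are at least $1/12$ on $[0,2]$. For the minimum start this gives
\[
\alpha_i^0=H(\xi_i)+O(\varepsilon),\qquad\beta^0_j=H(\zeta_j)-H(0)+O(\varepsilon).
\]
Hence $\bar c_{ij}=F(\xi_i,\zeta_j)+O(\varepsilon)$, where $F(\xi,\zeta)=H(\xi+\zeta)$ for the zero start, and
\[
F(\xi,\zeta)=H(\xi+\zeta)-H(\xi)-H(\zeta)+H(0)
\]
for the minimum start. In both cases $F$ is symmetric and $\partial F/\partial\xi\geq\zeta/12$.

Suppose that the source $i$ is deficient in $f^m$ and that $(s,j)$ is used. By (\ref{id}),
\[
\bar c_{ij}-\bar c_{sj}=r_{ij}+u_s\geq0,
\]
and so $(\xi_s-\xi_i)\zeta_j\leq C\varepsilon$. Every used arc thus has $\zeta_j\leq\omega$ or $\xi_s\leq\xi_i+C\omega$, and therefore $m\leq\xi_i+C\omega$. The same argument applies to the sinks. We have shown:
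\begin{equation}\label{full}
\mbox{all nodes with $\xi_i<m-C\omega$ or $\zeta_j<m-C\omega$ are full in $f^m$.}
\end{equation}

\noindent
\emph{Step 2. The directions of the arcs.} Regard an arc as a segment, and let $p$ and $q$ be the heights at which it meets the vertical lines through $(-1,0)$ and $(1,0)$. For the arc $(i,j)$ we have $p=1-\xi_i+O(\varepsilon)$ and $q=2+\zeta_j+O(\varepsilon)$. If two admissible arcs crossed between these lines, exchanging their sinks would strictly decrease their total length, contrary to feasibility. So any two arcs used by $f^m$ satisfy
\begin{equation}\label{order}
(p-p')(q-q')\geq0 .
\end{equation}

Let $m\in[0.5,0.9]$ and $\xi_i\in[0.2,0.3]$, and let $(i,j)$ be used. By (\ref{order}), every used arc $(s,l)$ has $\xi_s\leq\xi_i+C\varepsilon$ or $\zeta_l\leq\zeta_j+C\varepsilon$. Thus $m\leq\xi_i+\zeta_j+C\varepsilon$. On the other hand, no used arc has both $\xi_s<\xi_i-C\varepsilon$ and $\zeta_l<\zeta_j-C\varepsilon$. Together with (\ref{full}) this gives $m\geq\xi_i+\min(\zeta_j,m)-C\omega$. Since $\xi_i\geq0.2$, the minimum must be $\zeta_j$, and
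\begin{equation}\label{dir}
\zeta_j=m-\xi_i+O(\omega).
\end{equation}

\noindent
\emph{Step 3. Good lines.} Let $i$ be a source with $a_i\leq2/N$. There are at least $N/3$ of these. Condition on its position, and suppose that $\xi_i\in[0.2,0.3]$. For $\zeta\in[0.35,0.55]$ let $\ell$ be the line through $x_i$ and $(1,2+\zeta)$. The \emph{level} of a point is its signed vertical distance from $\ell$.

For $0<w\leq0.11$, each other source and each sink has its level in $[0,w]$ with probability exactly $w$, and the same is true for $[-w,0]$. Consider four numbers: the total storage and the total demand with level in $[0,w]$, and the same two totals for $[-w,0]$. We call $(i,\zeta)$ \emph{good} if all four lie in $[0.9w,1.1w]$ for every $w\in[L/N,0.1]$, where $L$ is a large absolute constant.

For $w\geq L/N$, each of the four numbers has mean within $0.01w$ of $w$ and variance at most $3w/N$. Apply Chebyshev's inequality, with deviation $0.01w$, at the points $w=1.01^nL/N\leq0.11$, $n=0,1,\dots$. The failure probabilities add up to at most $C/L$, and between these points we use monotonicity in $w$. We can therefore fix $L$ so that $(i,\zeta)$ is good with conditional probability at least $1/2$.

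\medskip\noindent
\emph{Step 4. A source cannot jump over a good line.} We claim that if $(i,\zeta)$ is good, then some $f^m$ uses an arc from $i$ with $|q-(2+\zeta)|<100L/N$.

For $m\in[0.5,0.9]$ the source $i$ is full. By (\ref{dir}), all its used arcs pass below $\ell$ when $m=0.5$, and above $\ell$ when $m=0.9$. The set of $m$ for which it uses an arc on or below $\ell$ is relatively open, and so is the set for which it uses an arc on or above $\ell$. By connectedness some $m$ belongs to both sets. Fix this $m$, and call the two arcs, which may coincide, the \emph{lower} and the \emph{upper} arc. By (\ref{dir}) we have $\zeta=m-\xi_i+O(\omega)$. So, by (\ref{full}), all nodes with level in $[-0.1,0.1]$ are full in $f^m$.

For the rest of this step we consider only arcs used by $f^m$, and we let $p$ and $q$ denote levels instead of heights. This does not affect (\ref{order}). The \emph{size} of an arc is $S=\max(|p|,|q|)$, and $S\leq1$. Since the rectangles have width $\varepsilon$, the level of the source of the arc is within $\varepsilon S$ of $p$, and the level of its sink is within $\varepsilon S$ of $q$. Call the arc \emph{skew} if
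\[
\min(|p|,|q|)\leq S/200 .
\]
The lower and the upper arc start at level zero, so they have $|p|\leq\varepsilon S$ and are skew. Let $P$ be the largest size of a skew arc. It suffices to prove that $P<100L/N$. Assume the contrary, and let $(p_0,q_0)$ be a skew arc of size $P$. We treat the cases $p_0=P$ and $q_0=P$. The two cases with $-P$ follow by reversing all signs and interchanging the lower and the upper arc.

Suppose that $p_0=P$, so that $|q_0|\leq P/200$. The sources with level in $(P/20,P/10]$ are full, and their total storage is at least
\[
0.09P-0.055P=0.035P .
\]
Let $(p,q)$ be an arc from one of them. If its size is at most $P$, then $p$ is within $\varepsilon P$ of the level of its source. If its size exceeds $P$, then it is not skew, and $p$ is within $200\varepsilon|p|$ of that level. In both cases $P/40<p<P$.

By (\ref{order}), comparison with $(p_0,q_0)$ gives $q\leq P/200$. Comparison with the upper arc, whose first level is at most $\varepsilon P$, gives $q\geq0$. The arc therefore ends at a sink with level in $[-P/100,P/100]$. But the total demand of these sinks is at most $0.022P$, a contradiction.

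Suppose that $q_0=P$, so that $|p_0|\leq P/200$. In the same way, the sinks with level in $(P/20,P/10]$ receive at least $0.035P$, along arcs with $P/40<q<P$. Comparison with $(p_0,q_0)$ gives $p\leq P/200$, and comparison with the lower arc gives $p\geq-\varepsilon P$. These arcs therefore start at sources with level in $[-P/100,P/100]$, whose total storage is at most $0.022P$. This is again a contradiction, and the claim is proved.

\medskip\noindent
\emph{Step 5. Counting.} Let $Q$ be the number of different arcs which are used at some time. By Step 4, on $\mathcal A$ the number of such arcs from $i$ is at least $N/(200L)$ times the measure of the set of $\zeta$ for which $(i,\zeta)$ is good. For each $i$ with $a_i\leq2/N$ and each $\zeta\in[0.35,0.55]$, the probability that $\mathcal A$ holds, $\xi_i\in[0.2,0.3]$ and $(i,\zeta)$ is good is at least $0.05-\Prob(\mathcal A^c)\geq0.04$. Hence
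\[
\E\,Q\geq\frac{N}{200L}\cdot\frac N3\cdot0.2\cdot0.04 .
\]

Almost surely the $N^2$ costs are linearly independent over the rationals. Indeed, consider a non-trivial linear combination of the functions $|x_i-y_j|$. It is real analytic on the connected open set of configurations in which no source coincides with a sink. It is not identically zero, since it fails to be differentiable where just one pair with a non-zero coefficient coincides. So its zero set has measure zero.

Finally, the cost of an admissible arc equals $\alpha_i+\beta_j$. It therefore lies in the rational span of the $2N$ starting values and the $D$ numbers $\Theta$. Thus $Q\leq2N+D$ almost surely, and the theorem follows. QED.

\begin{corr}\label{sharp}
Take the positions and the distance-function of Theorem \ref{low}, and either start. For the assignment problem, $\E\,D$ has order exactly $N^2$. For unit demands and independent exponential storages of mean one, independent of the positions, both $\E\,D$ and $\E\,T$ have order exactly $N^2$.
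\end{corr}
{\bf Proof.} The upper bounds are Proposition \ref{count} and Theorem \ref{stor}. The hypotheses of Theorem \ref{low} hold for the assignment problem, and they hold for exponential storages with probability tending to one. QED.

\medskip\noindent
{\bf Remark 1.} Theorem \ref{low} applies in particular to non-degenerate storages and demands with equal totals. For them $D=T$, so the number of augmentations is also at least of order $N^2$. After a change of scale the positions satisfy the assumptions of Theorem \ref{main}(a) with a constant $\phi$.

\medskip\noindent
{\bf Remark 2.} In the scheme of \cite{Kai09} the admissible arcs of every source are determined again after each dual change. On the instances of Corollary \ref{sharp} this takes expected time of order at least $N^3$, however good the stopping criteria are. There is no conflict with the experiments in \cite{Kai98}. They concern square images with $N$ pixels and integer costs of size $O(N)$, for which Proposition \ref{inv}(c) gives $D=O(N)$.

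\section{Summary.}

For the Euclidean distance and its square, the primal-dual algorithm with either of the two starts takes polynomial expected time when the points are independent and have bounded densities on a cube of fixed dimension, or are Gaussian perturbations in any dimension $d\geq2$. The bound is uniform over all storages and demands which do not depend on the positions. For the Euclidean distance and uniform points in two fixed rectangles, the expected number of dual changes has order $N^2$, both for the assignment problem and for exponential storages with unit demands.

We do not claim that the exponents in Theorem \ref{main} are best possible. Nor have we determined the number of dual changes when the sources and the sinks are uniform in one and the same square.

\end{document}
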